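# Uncertainty Helps at All but Three Score Thresholds, or at None

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers such as Posterior Networks report a score together with an uncertainty. Arora et al. (2023) showed that, under a Beta prior, the test positivity at a given score can vary with the uncertainty. We ask at how many scores this dependence can vanish. In their Bayesian count model, with an arbitrary prior and any class sampling rate, it vanishes either at every score or at no more than three. Three is attained, but only by sets of the form $\{s,\frac12,1-s\}$. Consequently, unless the true prior matches the model, two uncertainty bins improve both precision and recall at all but three thresholds. The result strengthens classical characterizations of the Beta prior, whose hypotheses concern every score. For example, if Laplace's rule of succession is correct whenever it predicts $\frac14$, $\frac13$ or $\frac12$, then it is always correct, whereas $\frac13,\frac12,\frac23$ do not suffice. For Poisson responses the sharp bound is two. For Gaussian responses and multi-class score vectors there is no finite bound.

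## 1 Introduction

A binary classifier is usually deployed by thresholding its score, with the threshold set to meet a precision requirement. Arora et al. (2023) proposed using a separate threshold for each level of uncertainty. Their justification is a Bayesian model in which regions with the same score, but different amounts of training evidence, can have different test positivity.

Their analysis assumes that true positivity has a Beta prior. Without resampling, their formula shows that a mismatched model has at most one score at which uncertainty is irrelevant. Real priors need not be Beta, and an application uses only a few thresholds. *Could uncertainty be irrelevant at all the thresholds in use, even though the model prior is wrong?* A general prior has infinitely many degrees of freedom, so one might expect any finite set of thresholds to be possible.

We study four questions.

**RQ1:** At how many scores can test positivity be independent of uncertainty?

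**RQ2:** Can the dependence be removed by retuning the model prior for each threshold?

**RQ3:** How many uncertainty bins are needed to profit from it?

**RQ4:** Do the answers extend to regression and multi-class classification?

The answers come from a symmetry. Uncertainty is irrelevant at a score exactly when the prior, suitably weighted, is unchanged by a certain nonlinear reflection of the log-odds axis. Two reflections leave the prior free between their fixed points, like two facing mirrors. Three reflections, each applied twice, move a distant point by a tiny amount. We show that this amount is nonzero except in one symmetric configuration, and that these tiny motions determine the prior.

**Contributions.**

1. We prove that three scores at which uncertainty is irrelevant determine the prior, unless they are $\{s,\frac12,1-s\}$. No density or support condition is needed, and each score may use its own model prior (Theorem 3.1).
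2. For priors of full support, we list exactly which sets of such scores occur (Theorem 3.2).
3. We show that at every other score, two uncertainty bins strictly improve both precision and recall (Theorem 4.1).
4. We answer the corresponding question for Poisson, Gaussian and multi-class responses (Theorems 5.1 and 5.2).

## 2 Related Work

**Uncertainty and Decision Boundaries.** Posterior Networks (Charpentier et al., 2020) add learned pseudo-counts to a conjugate prior. Charpentier et al. (2022) extend them to other exponential families. We take the data model and the two-dimensional boundaries from Arora et al. (2023). Variation of positivity among inputs with equal scores is also studied as grouping loss (Perez-Lebel et al., 2023). Hernández (2026) examines when a Beta predictor is exact at small counts.

**Characterizations of Conjugate Priors.** For binary data, Diaconis and Ylvisaker (1979) characterize Beta priors by linearity of the posterior mean at every sample size. The closest result to ours is due to Hill, Lane and Sudderth (1987). They show that an exchangeable urn process, whose success probability is a function of the urn proportion, is a Pólya process, i.i.d., or deterministic. The urn proportion is our score, so their hypothesis says that uncertainty is irrelevant at *every* attainable score. We need it at only three. Johnson's sufficientness postulate and its extensions also constrain all count vectors (Zabell, 1982; Sariev and Savov, 2023); see Fortini and Petrone (2024) for a survey. Under Gaussian noise of fixed variance, Barnes et al. (2023) show that posterior symmetry on a set of observations with an accumulation point forces a Gaussian prior.

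**Reflections Along Chords.** Our reflections exchange the endpoints of parallel chords of a convex curve. Such maps appear in John (1941), in the X-ray problem of Gardner and McMullen (1980), and in Tabachnikov (2021). We use the distortion estimate of Denjoy (1932). Combining a dilation with a map close to the identity is a familiar source of rigidity in one-dimensional dynamics (Nakai, 1994). We prove the version we need directly.

## 3 Scores at Which Estimation Bias Ignores Uncertainty

**Notation.** A region of the input space has true positivity $r$, drawn from a *prior* $G$. Throughout, $G$ is a probability measure on $(0,1)$ that is not a point mass. The region has positive and negative training pseudo-counts $x,y\ge0$. Its *evidence* is $n=x+y$. At a fixed score, uncertainty is a function of the evidence.

### 3.1 Background: The Count Model

Negatives are sampled for training at relative rate $1/\tau$, where $\tau>0$. A training label is therefore positive with probability

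$$q=\frac{\tau r}{1+(\tau-1)r},\qquad\text{so that}\qquad r=\varphi(q):=\frac{q}{q+\tau(1-q)} .$$

The expected test positivity $\mu$, and the score $S$ of a Posterior Network with *model prior* $(a,b)\in(0,\infty)^2$, are

$$\mu(x,y)=\frac{\int r\,q^x(1-q)^y\,dG}{\int q^x(1-q)^y\,dG},\qquad S(x,y)=\frac{x+a}{n+a+b}. \tag{1}$$

For Beta $G$, the function $\mu$ is the one in Theorem 3.1 of Arora et al. (2023).

### 3.2 Analysis of Insensitive Scores

Call a score $s\in(0,1)$ **insensitive** for $(a,b)$ if $\mu$ is constant on $\{S=s\}$. The constant is arbitrary: the score may be biased, provided its bias does not depend on the evidence.

Define the **matched prior** $G_{a,b,\tau}$ by

$$dG_{a,b,\tau}\ \propto\ \frac{r^{a-1}(1-r)^{b-1}}{(1+(\tau-1)r)^{a+b+1}}\,dr .$$

Under this prior $\mu=\varphi(S)$ (Appendix A.1), so every score is insensitive. Here $\varphi$ is the usual correction for resampling (Elkan, 2001). Our main result is a converse. All proofs are in the appendices.

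**Theorem 3.1.** *Suppose three distinct scores are insensitive, each for some model prior, and they do not form a set $\{s,\frac12,1-s\}$. Then $G=G_{a,b,\tau}$ for some $a,b>0$. If the three model priors coincide, they equal $(a,b)$.*

Any four scores include three different from $\frac12$, so four insensitive scores always force a matched prior. The symmetric exception does occur.

**Theorem 3.2.** *Fix $a,b,\tau$. As $G$ ranges over priors of full support other than $G_{a,b,\tau}$, the possible sets of insensitive scores are exactly*

$$\varnothing,\qquad \{s\},\qquad \{s,s'\}\ \text{ with } s,s'\ne\tfrac12,\qquad \{s,\tfrac12,1-s\}.$$

*Each is attained by a prior with a smooth positive density.*

**Integer counts.** Suppose $a,b$ are rational with common denominator $d$, and $s$ is attained at integer counts $(x,y)$. Then $s$ is also attained at the integer counts $(1+jd)(x+a,y+b)-(a,b)$ for all integers $j\ge0$. By Lemma A.1, constancy of $\mu$ on these points already makes $s$ insensitive. The theorems therefore apply to ordinary Bernoulli samples.

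**No resampling ($\tau=1$).** The matched prior is $\mathrm{Beta}(a,b)$. For $a=b=1$, the score is Laplace's rule $(x+1)/(n+2)$. If this rule gives the true predictive probability whenever it equals $\frac14$, $\frac13$ or $\frac12$, then $G$ is uniform. In contrast, the proof of Theorem 3.2 gives infinitely many priors for which it is correct at $\frac13,\frac12,\frac23$. Their density on $[\frac13,\frac12]$ can have any positive continuous shape.

**Resampling ($\tau\ne1$).** The matched prior is no longer Beta. For the priors considered by Arora et al. (2023), no exceptional score remains.

**Proposition 3.3.** *If $G$ is Beta and $\tau\neq1$, no score is insensitive for any model prior.*

## 4 Single Thresholds versus 2-D Decision Boundaries

We now consider population precision and recall. Assume that:

- the score and uncertainty $(s,u)$ of a test point have a continuous, compactly supported density $f$ on $(0,1)\times\mathbb R$;
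- on $\{f>0\}$, the evidence is continuous in $(s,u)$ and strictly monotone in $u$;
- given $(s,u)$, the label is positive with probability $\mu$.

A threshold $s^*$ is *active* if $f(s^*,\cdot)$ is not identically zero. A *two-bin boundary* uses one score threshold for $u\le u_0$ and another for $u>u_0$.

**Theorem 4.1.** *Let $s^*$ be active, and consider the rule $\mathbb 1[s\ge s^*]$.*

*(a) If $s^*$ is insensitive, no rule based on $(s,u)$ has at least the same precision and greater recall.*

*(b) Otherwise, some two-bin boundary has strictly greater precision and strictly greater recall.*

Thus a single threshold is optimal either at every active value or at no more than three. If $G$ is matched to no model prior, the bound of three holds even when $(a,b)$ is retuned for each threshold. Strictly increasing recalibration of the score does not change this conclusion, since it preserves the family of threshold rules.

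## 5 Regression and Multi-Class Classification

### 5.1 Poisson and Gaussian Responses

Let $x$ be the total response at evidence $n>0$. The likelihood of the natural parameter $\theta\in\mathbb R$ is $\exp(x\theta-ne^\theta)$ for Poisson responses and $\exp(x\theta-n\theta^2/2)$ for Gaussian responses. The conjugate score is $(x+a)/(n+b)$. Call a score insensitive if the posterior mean response is constant on its level line. Priors are again not point masses.

**Theorem 5.1.** *Fix $a,b>0$.*

*(a) For Poisson responses, any three insensitive scores force the rate $e^\theta$ to have the $\mathrm{Gamma}(a,b)$ prior. No two scores do.*

*(b) For Gaussian responses, a non-Gaussian prior can have infinitely many insensitive scores.*

### 5.2 More Than Two Classes

Take $C\ge3$ classes without resampling, and a prior on the open simplex under which no class probability $p_j$ is constant. For a model prior $\mathbf a\in(0,\infty)^C$, the scores are $S_j=(x_j+a_j)/(n+|\mathbf a|)$, where $|\cdot|$ denotes the sum of coordinates. The answer depends on whether we fix one score or the whole vector.

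**Theorem 5.2.**

*(a) Suppose that for each class $j$ there are four values $s\in(0,1)$ such that the posterior mean of $p_j$ is constant on $\{S_j=s\}$. Then the prior is $\mathrm{Dirichlet}(\mathbf a)$.*

*(b) For any finite set of score vectors, there is a non-Dirichlet prior with smooth positive density whose posterior mean equals the score at each of these vectors, at every evidence level.*

## 6 Conclusion

In the binary count model, uncertainty is either useless at every threshold or useful at all but three, and two bins suffice to obtain a gain. Equivalently, the behaviour of the posterior mean on three suitable lines identifies the matched prior. These are exact population statements, and they do not bound the size of the gain. Two questions remain: how close to matched a prior must be when three scores are nearly insensitive, and what the sharp bound is in other exponential families.

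## Appendix A. Insensitive Scores: Proofs

### A.1 Reduction to Reflections

Let $H$ be the probability measure with $dH\propto dG/(q+\tau(1-q))$. Write

$$\mu_H(x,y)=\frac{\int q^{x+1}(1-q)^y\,dH}{\int q^x(1-q)^y\,dH}.$$

Substitution in (1) gives $\mu=\varphi(\mu_H)$. A change of variables shows that $G=G_{a,b,\tau}$ exactly when $q\sim\mathrm{Beta}(a,b)$ under $H$, and then $\mu_H=S$. We may therefore work with $H$ and $\mu_H$.

Regard $H$ as a measure on the log-odds $\theta=\log\frac q{1-q}$, and put $\theta_s=\log\frac s{1-s}$. The level set $\{S=s\}$ is

$$L(s,c)=\{(x,y)\in[0,\infty)^2:\ x=sn+c\},\qquad c=(a+b)s-a. \tag{2}$$

On this line the likelihood is $e^{n\ell_s(\theta)+c\theta}$, where

$$\ell_s(\theta)=s\theta-\log(1+e^\theta),\qquad \ell_s'=s-q .$$

The function $\ell_s$ has negative second derivative, peaks at $\theta_s$, and tends to $-\infty$ at both ends. Let $\iota_s$ fix $\theta_s$ and exchange the two points of every other level set of $\ell_s$. This *reflection* is a smooth decreasing involution, since it is negation in the smooth coordinate $\operatorname{sign}(\theta-\theta_s)\sqrt{\ell_s(\theta_s)-\ell_s(\theta)}$. Differentiating $\ell_s\circ\iota_s=\ell_s$ gives

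$$|\iota_s'(\theta)|=\frac{|q(\theta)-s|}{|q(\iota_s\theta)-s|}\quad(\theta\ne\theta_s), \tag{3}$$

and $|\iota_s'(\theta_s)|=1$.

**Lemma A.1.** *Let $t\in(0,1)$ and $\zeta=(q-t)e^{c\theta}H$. The following are equivalent.*

1. *$\mu_H=t$ on $L(s,c)$.*
2. *$\mu_H=t$ at points of $L(s,c)$ whose evidence values fill a nondegenerate interval or an infinite arithmetic progression.*
3. *$\zeta(\iota_sE)=-\zeta(E)$ for every bounded Borel set $E$.*

*If these hold and $H$ has full support, then $t=s$.*

*Proof.* On the line, $\mu_H=t$ is equivalent to $F(n):=\int e^{n\ell_s}d\zeta=0$. The integral converges absolutely because the likelihood is bounded. Hence 3 implies 1, and 1 implies 2.

Assume 2. The function $F$ is analytic in the interior of the evidence range, so in either case it vanishes on a progression $n_1+jd$, $j\ge0$. Push the finite signed measure $e^{n_1\ell_s}\zeta$ forward by the bounded map $e^{d\ell_s}$. All moments of the image vanish, so the image is zero by the Weierstrass theorem. Thus $\zeta(\ell_s^{-1}B)=0$ for all bounded Borel $B$. This gives $\zeta(\{\theta_s\})=0$, and $\zeta(E)+\zeta(\iota_sE)=0$ for $E$ on either side of $\theta_s$. So 3 holds.

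Finally, suppose $t\ne s$, and let $J$ be the open interval between $\theta_s$ and $\theta_t$. Then $q-t$ has one strict sign on $J\cup\iota_sJ$. Condition 3 forces $H(J)=0$. ∎

A locally finite measure $\nu$ is *conformal* for a diffeomorphism $F$ of $\mathbb R$ if

$$\nu(FE)=\int_E|F'|\,d\nu\quad\text{for all Borel }E.$$

This property passes to compositions and inverses. For continuous $g$, the measure $g\,d\theta$ is conformal for $F$ exactly when $g\circ F=g$.

**Lemma A.2.** *Let $a,b$ be real numbers with $c=(a+b)s-a$. Then $\mu_H=s$ on $L(s,c)$ if and only if $\nu=q^{-a}(1-q)^{-b}H$ is conformal for $\iota_s$.*

*Proof.* We have $q^a(1-q)^b=e^{(a+b)\ell_s-c\theta}$. So for $t=s$, the measure in Lemma A.1 is $\zeta=(q-s)e^{(a+b)\ell_s}\nu$. Condition 3 then says that $|q-s|\nu$ is $\iota_s$-invariant. By (3), this is conformality away from $\theta_s$. At the fixed point $\theta_s$, conformality is automatic. ∎

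### A.2 Products of Reflections

Call a smooth increasing diffeomorphism $F$ of $\mathbb R$ *tame* if $\log F'$ has bounded variation on $[0,\infty)$. Tame maps form a group, by the chain rule. Write $\rho_s=(1-s)/s$.

**Lemma A.3.** *For $s\ne s'$, the map $T=\iota_{s'}\iota_s$ is tame, has no fixed point, and satisfies $T'(\theta)\to\rho_s/\rho_{s'}$ as $\theta\to+\infty$.*

*Proof.* By (3), on a far half-line $\log T'$ is a sum of four bounded monotone functions. Their limits give the stated value.

Suppose $\iota_s\theta=\iota_{s'}\theta=\theta'$. Then $\ell_s-\ell_{s'}$, a nonconstant linear function, has equal values at $\theta$ and $\theta'$. Hence $\theta=\theta'$, so $\theta=\theta_s=\theta_{s'}$, a contradiction. ∎

Exchanging $s$ and $s'$ if necessary, we obtain a tame map with $T'\to\lambda>1$ and $T\theta>\theta$ everywhere. Call such a map *expanding*. Its forward orbits tend to $+\infty$ and its backward orbits to $-\infty$.

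The next lemma is the source of the symmetric exception.

**Lemma A.4.** *Let $s_1>s_2>s_3$, write $\iota_j=\iota_{s_j}$, and put $h=(\iota_3\iota_2\iota_1)^2$. Then $h$ is tame and $h(\theta)/\theta\to1$ as $\theta\to+\infty$. Moreover, $h(\theta)\ne\theta$ for all large $\theta$, unless $s_2=\frac12$ and $s_1+s_3=1$.*

*Proof.* The map $h$ is a product of three maps from Lemma A.3, so it is tame. Write $\rho_j=\rho_{s_j}$, so that $\rho_1<\rho_2<\rho_3$. Let $\delta(w)=\log(1+e^{-w})$. For large $P,Q$, the relation $\iota_j(P)=-Q$ reads

$$Q=\rho_jP+(1+\rho_j)\bigl(\delta(P)-\delta(Q)\bigr). \tag{4}$$

Follow a large point $P$ through the six reflections:

$$P\xrightarrow{\iota_1}-Q_1\xrightarrow{\iota_2}P_1\xrightarrow{\iota_3}-Q_2\xrightarrow{\iota_1}P_2\xrightarrow{\iota_2}-Q_3\xrightarrow{\iota_3}P_3=h(P).$$

By (4), up to additive errors $o(1)$,

$$Q_1=\rho_1P,\quad P_1=\tfrac{\rho_1}{\rho_2}P,\quad Q_2=\tfrac{\rho_1\rho_3}{\rho_2}P,\quad P_2=\tfrac{\rho_3}{\rho_2}P,\quad Q_3=\rho_3P,\quad P_3=P.$$

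Put $A=e^{-\rho_1P}$ and $B=e^{-\rho_1P/\rho_2}$. Then $\delta(Q_1)\sim A$ and $\delta(P_1)\sim B$. The terms $\delta(Q_2),\delta(Q_3)$ are $o(A)$, and $\delta(P),\delta(P_2),\delta(P_3)$ are $o(B)$. So, up to errors $o(A+B)$, equation (4) gives

$$
\begin{aligned}
Q_1&=\rho_1P-(1+\rho_1)A, &\qquad \rho_2P_1&=Q_1+(1+\rho_2)(A-B),\\
Q_2&=\rho_3P_1+(1+\rho_3)B, & P_3&=\tfrac{\rho_2}{\rho_1\rho_3}Q_2 .
\end{aligned}
$$

Eliminating $Q_1,P_1,Q_2$ yields

$$\rho_1\bigl(h(P)-P\bigr)=(\rho_2-\rho_1)A-\Bigl(1-\frac{\rho_2}{\rho_3}\Bigr)B+o(A+B).$$

Both coefficients are nonzero. If $\rho_2\ne1$, one of $A,B$ dominates the other, so the right side is eventually nonzero. If $\rho_2=1$, then $A=B$ and the combined coefficient is $1/\rho_3-\rho_1$. It vanishes only when $s_1+s_3=1$. ∎

### A.3 Rigidity

**Lemma A.5.** *Let $T$ be expanding. Let $h$ be tame, with $h(\theta)/\theta\to1$ and $h(\theta)\ne\theta$ for all large $\theta$.*

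*(i) Let $Z$ be closed and unbounded above. If $\theta\in Z\iff T\theta\in Z\iff h\theta\in Z$ for all large $\theta$, then $Z$ contains a half-line $[R,\infty)$.*

*(ii) If $\nu\ne0$ is conformal for $T$, then $\int_0^\infty e^{z\theta}d\nu<\infty$ exactly when $z<0$.*

*(iii) If $\nu$ is conformal for both $T$ and $h$, it is a multiple of Lebesgue measure.*

*Proof.* Replacing $h$ by its inverse if necessary, assume $h\theta>\theta$ for large $\theta$. All bounded intervals below are half-open. Write $D(J)=\nu(J)/|J|$.

*Distortion.* Let $F$ be $T$ or $h$, and let $J\subset[\alpha,F\alpha)$ be an interval, with $\alpha$ large if $F=h$. The intervals $F^iJ$ are disjoint. By the chain rule, the oscillation of $\log(F^k)'$ on $J$ is at most

$$V_F(J):=\sum_{i\ge0}\operatorname{Var}(\log F';F^iJ)\le\operatorname{Var}\bigl(\log F';[\alpha,\infty)\bigr)<\infty .$$

If $\nu$ is conformal for $F$, it follows that

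$$e^{-V_F(J)}D(J)\le D(F^kJ)\le e^{V_F(J)}D(J)\qquad(k\ge0). \tag{5}$$

For $J\subset I=[\alpha,T\alpha)$, the oscillation bound on $I$ gives $|T^kJ|/|T^kI|\ge e^{-V_T(I)}|J|/|I|$. Since $T^{k+1}\alpha/T^k\alpha\to\lambda>1$,

$$\liminf_{k\to\infty}\frac{|T^kJ|}{\sup T^kJ}>0. \tag{6}$$

*(i)* Otherwise there is a short interval $J$, as far out as we wish, that misses $Z$. Then every $T^kJ$ misses $Z$. The forward $h$-orbit of a large point of $Z$ stays in $Z$ and increases to infinity, with ratios of consecutive terms tending to one. By (6), it meets $T^kJ$ for large $k$, a contradiction.

*(ii)* Let $I=[0,T0)$. The intervals $T^kI$, $k\in\mathbb Z$, partition $\mathbb R$, so $\nu(I)>0$. By (5), $\nu(T^kI)$ is comparable to $|T^kI|$, and hence to $T^k0$, as $k\to\infty$. The sequence $T^k0$ grows geometrically. Summing over $k$ proves the claim.

*(iii)* For large $\alpha$, put $I=[\alpha,h\alpha)$ and $v(\alpha)=\operatorname{Var}(\log h';[\alpha,\infty))$. The intervals $h^iI$ tile $[\alpha,\infty)$, and the ratio of a tile's length to its position tends to zero. By (5), every tile has average density within a factor $e^{v(\alpha)}$ of $D(I)$.

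Let $J$ be an interval contained in some $[\beta,T\beta)$. By (6), $T^kJ$ lies between two unions of tiles, each of length $(1+o(1))|T^kJ|$. So all limit points of $D(T^kJ)$ are within a factor $e^{v(\alpha)}$ of $D(I)$. Apply this and (5) to two such intervals $J,J'$, and let $\alpha\to\infty$. Since $v(\alpha)\to0$,

$$D(J)\le e^{V_T(J)+V_T(J')}D(J'). \tag{7}$$

Now $V_T(J)$ is the integral over $J$ of the locally integrable function $\sum_{i\ge0}|(\log T'\circ T^i)'|$. Thus $V_T(J)\to0$ as $|J|\to0$, uniformly for $J$ in a bounded set. Subdivide any two bounded intervals into short pieces and apply (7) to each pair of pieces. In the limit, the two intervals have the same average density. ∎

### A.4 Proof of Theorem 3.1

Suppose $\mu_H=t_j$ on $L(s_j,c_j)$ for $j=1,2,3$, where $s_1>s_2>s_3$. Let $T$ be the expanding product of $\iota_1$ and $\iota_2$, and take $h$ from Lemma A.4.

**Step 1: the support $Z$ of $H$ is unbounded above.** By Lemma A.1, the support $Z_j$ of $(q-t_j)H$ is $\iota_j$-invariant. It equals $Z$, except that $\theta_{t_j}$ is removed if it is an isolated point of $Z$. Since $t_j$ is a posterior mean and $H$ is not a point mass, $\inf Z<\theta_{t_j}<\sup Z$.

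If $Z$ were bounded above, invariance would make it compact, and every $\iota_j$ would exchange $\min Z$ and $\max Z$. Then $T$ would have a fixed point, contrary to Lemma A.3.

**Step 2: $Z=\mathbb R$.** For large $\theta$, all intermediate points in computing $T\theta$ and $h\theta$ avoid the three points $\theta_{t_j}$. So Lemma A.5(i) applies, and $Z$ contains a half-line. The interior of $Z$ equals that of each $Z_j$, and is therefore $T$-invariant. Every $T$-orbit enters the half-line, so $Z=\mathbb R$. Lemma A.1 now gives $t_j=s_j$.

**Step 3: the three lines share one pair $(a,b)$.** For $j=2,3$, let $(a_j,b_j)$ be the unique real solution of

$$c_1=(a+b)s_1-a,\qquad c_j=(a+b)s_j-a.$$

By Lemma A.2, $q^{-a_j}(1-q)^{-b_j}H$ is conformal for $\iota_1$ and $\iota_j$, hence for their expanding product. On $[0,\infty)$, the function $q^{a_j}(1-q)^{b_j}$ is comparable to $e^{-b_j\theta}$. Lemma A.5(ii) gives

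$$\int_0^\infty e^{z\theta}\,dH<\infty\iff z<b_j .$$

Hence $b_2=b_3$, and the equation for $c_1$ gives $a_2=a_3$. Call this pair $(a,b)$. If the three model priors coincide, they solve the same equations and so equal $(a,b)$.

**Step 4: identification.** The measure $q^{-a}(1-q)^{-b}H$ is conformal for all three reflections, hence for $T$ and $h$. By Lemma A.5(iii),

$$dH\propto q^a(1-q)^b\,d\theta=q^{a-1}(1-q)^{b-1}\,dq.$$

Since $H$ is finite, $a,b>0$. Thus $G=G_{a,b,\tau}$. ∎

### A.5 Proof of Theorem 3.2

**Necessity.** By Theorem 3.1, there are at most three insensitive scores, and three must form a symmetric triple. Since $\ell_{1-s}(\theta)=\ell_s(-\theta)$, we have $\iota_{1/2}\theta=-\theta$ and $\iota_{1-s}=\iota_{1/2}\iota_s\iota_{1/2}$. By full support and Lemmas A.1 and A.2, if $\frac12$ and $s$ are insensitive, so is $1-s$. This excludes pairs containing $\frac12$.

**Constructions.** Take $dG\propto g(\theta)\,dG_{a,b,\tau}$, with $g$ positive, continuous and bounded. By the same lemmas,

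$$s\text{ is insensitive}\iff g\circ\iota_s=g, \tag{8}$$

and in that case $\mu=\varphi(s)$ on its level line.

The strictly monotone choice $g=q$ gives the empty set. The choice $g=e^{\ell_s}$ gives $\{s\}$. Indeed, invariance under another $\iota_{s'}$ would force $\iota_{s'}\theta=\iota_s\theta$ for $\theta\ne\theta_{s'}$, contrary to Lemma A.3.

For $s<s'$, choose any positive, continuous, nonconstant $g$ on $K=[\theta_s,\theta_{s'}]$. If $s'=1-s$, choose it not to be even. Extend it by the reflection $\iota_s$ to $[\iota_s\theta_{s'},\theta_{s'}]$. The map $U=\iota_{s'}\iota_s$ has no fixed point and sends the left endpoint of this interval to the right endpoint. The two endpoint values of $g$ agree, so $g$ extends to a continuous $U$-invariant function on $\mathbb R$.

Since $\iota_sU\iota_s=U^{-1}$, the extension is invariant under $\iota_s$, and hence under $\iota_{s'}=U\iota_s$. It is smooth if $g$ is smooth on $K$ and constant near each endpoint.

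By necessity, the insensitive set is the symmetric triple if $s$ or $s'$ equals $\frac12$. Otherwise a third insensitive score could only be $\frac12$, with $s'=1-s$ and $g$ even, which we excluded. ∎

### A.6 Proof of Proposition 3.3

Let $G=\mathrm{Beta}(\beta_1,\beta_0)$ and $W=q+\tau(1-q)$. Its density relative to the matched prior is

$$g\propto q^{\beta_1-a}(1-q)^{\beta_0-b}\,W^{-(\beta_1+\beta_0+1)} .$$

Criterion (8) applies, since its proof does not use boundedness of $g$. Write the product of the first two factors as $e^{\kappa\ell_s+d\theta}$. If $s$ is insensitive, then

$$d(\theta-\iota_s\theta)=(\beta_1+\beta_0+1)\log\frac{W(\theta)}{W(\iota_s\theta)}\quad\text{for all }\theta.$$

The right side is bounded, so $d=0$ and $W\circ\iota_s=W$. This is impossible, because $W$ is strictly monotone when $\tau\ne1$. ∎

## Appendix B. Decision Boundaries: Proof of Theorem 4.1

For a rule, let $M$ be the probability of a positive prediction and $P$ the probability of a true positive. Precision is $P/M$, and recall is proportional to $P$.

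**(a)** Let $t$ be the value of $\mu$ at score $s^*$. Increasing $x$ tilts the posterior by a strictly increasing function of $r$, so it strictly increases $\mu$. Likewise, increasing $y$ strictly decreases $\mu$. From a score above $s^*$ we can reach $s^*$ by increasing $y$, and from a score below by increasing $x$. Hence $\mu-t$ has the sign of $s-s^*$.

The threshold rule, with values $M^*,P^*$, therefore maximizes $P-tM$. Its precision $\sigma$ exceeds $t$. Any rule with $P\ge\sigma M$ satisfies

$$(1-t/\sigma)P\le P-tM\le P^*-tM^*=(1-t/\sigma)P^*,$$

so $P\le P^*$.

**(b)** Let $\bar t$ be the average of $\mu$ along the score $s^*$, weighted by $f(s^*,u)$. Consider

$$u_0\mapsto\int_{-\infty}^{u_0}(\mu-\bar t)\,f(s^*,u)\,du .$$

If this function vanished identically, $\mu$ would equal $\bar t$ on an interval of evidence values. Lemma A.1 would then make $s^*$ insensitive. So we can choose $u_0$ where it is nonzero.

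Along $s=s^*$, the two resulting bins have weights $m_1,m_2>0$ and different mean positivities. Label them so that $t_1>t_2$. Lower the threshold in bin 1 by $\varepsilon/m_1$ and raise it in bin 2 by $\varepsilon/m_2$. Since $f$ and $\mu f$ are continuous with compact support, $M$ changes by $o(\varepsilon)$ and $P$ increases by $(t_1-t_2)\varepsilon+o(\varepsilon)$. For small $\varepsilon>0$, both precision and recall increase. ∎

## Appendix C. Other Responses: Proofs

### C.1 Proof of Theorem 5.1

**(a)** Let $H$ be the prior on $\theta$. For $s>0$, put $\ell_s=s\theta-e^\theta$, $\theta_s=\log s$ and $c=bs-a$. Equation (3) and Lemmas A.1 and A.2 hold with the same proofs, with $e^\theta$ in place of $q$ and $\nu=e^{-a\theta+be^\theta}H$. For integrability, note that the likelihood and its product with $e^\theta$ are bounded when $n>0$.

We use the coordinate $P=-\theta$ and let $P\to+\infty$. The map $T=\iota_{s'}\iota_s$ has no fixed point, as in Lemma A.3. Let $R=e^{\iota_s\theta}$. Then

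$$T'(P)=\frac{s-e^{-P}}{s'-e^{-T(P)}}\cdot\frac{R-s'}{R-s}.$$

So $\log T'$ is eventually a sum of bounded monotone functions. Hence $T$ is tame, and $T'\to s/s'$.

The reflection equation is $R=s(P+\log R)+e^{-P}$, and the same equation holds with $s',T(P)$ in place of $s,P$. Thus $R\sim sP$ and

$$T(P)=\frac s{s'}P+\Bigl(\frac s{s'}-1\Bigr)\log(sP)+o(1).$$

For distinct $s_1,s_2,s_3$, put $\xi=s_1/s_2$ and $\eta=s_3/s_2$. Applying the last formula three times to $h=(\iota_3\iota_2)(\iota_1\iota_3)(\iota_2\iota_1)$ gives

$$
\begin{aligned}
h(P)-P&=\bigl(1-\tfrac1\xi\bigr)\log(\xi s_2P)+\bigl(\tfrac1\xi-\tfrac1\eta\bigr)\log(\xi\eta s_2P)+\bigl(\tfrac1\eta-1\bigr)\log(\eta s_2P)+o(1)\\
&=\bigl(1-\tfrac1\eta\bigr)\log\xi-\bigl(1-\tfrac1\xi\bigr)\log\eta+o(1).
\end{aligned}
$$

The limit is nonzero, because $\xi,\eta,1$ are distinct and $(1-1/\xi)/\log\xi=\int_0^1\xi^{-w}dw$ is strictly decreasing in $\xi$.

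Steps 1, 2 and 4 of Appendix A.4 now apply in the coordinate $P$. Step 3 is unnecessary because $(a,b)$ is fixed. They give $dH\propto e^{a\theta-be^\theta}d\theta$, the Gamma prior. For any two scores, the construction in Appendix A.5 gives a nonconstant bounded $g$ invariant under both reflections, and hence a different prior.

**(b)** Take the prior density proportional to $(2+\cos\theta)e^{a\theta-b\theta^2/2}$. (Barnes et al. (2023) use such densities for a different purpose.) At score $s$, the posterior density is proportional to $(2+\cos\theta)e^{-(n+b)(\theta-s)^2/2}$. For every $s\in\pi\mathbb Z$ it is symmetric about $s$, so its mean is $s$ at every evidence level. ∎

### C.2 Proof of Theorem 5.2

**(a)** Let $H$ be the prior, and put $w_i=p_i/(1-p_1)$ for $i\ge2$. For $\alpha\in\mathbb N_0^{C-1}$, let $H_\alpha$ be the law of $p_1$ under the normalized measure $w^\alpha H$. It is not a point mass.

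Suppose the posterior mean of $p_1$ equals $t$ on $\{S_1=s\}$. For each large integer $y$, choose $x_1\ge0$ so that $S_1=s$ when the other counts sum to $y$. Then

$$\int(p_1-t)\,p_1^{x_1}(1-p_1)^y\,w^\beta\,dH=0\qquad\text{whenever }|\beta|=y.$$

Since $w^\alpha=w^\alpha(\sum_iw_i)^{y-|\alpha|}$, the same equation holds with $w^\alpha$ in place of $w^\beta$. The values $x_1+y$ form an arithmetic progression. By Lemma A.1, $s$ is insensitive for the binary prior $H_\alpha$ and the model prior $(a_1,|\mathbf a|-a_1)$.

There are four such scores, so Theorem 3.1 gives $H_\alpha=\mathrm{Beta}(a_1,|\mathbf a|-a_1)$. Therefore the posterior mean of $p_1$ equals $S_1$ at every integer count vector $(x_1,\alpha)$. The same holds for each class. These posterior means are the ratios of consecutive mixed moments of $H$. Hence $H$ has all the moments of $\mathrm{Dirichlet}(\mathbf a)$, and equals it.

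**(b)** Use the coordinates $\theta_i=\log(p_i/p_C)$ for $i<C$. For a score vector $\mathbf s$, put $\ell_{\mathbf s}=\sum_{i\le C}s_i\log p_i$, so that $\partial_i\ell_{\mathbf s}=s_i-p_i$. Multiply the Dirichlet density by $1+\varepsilon g$, where $g$ is smooth and compactly supported and $\varepsilon>0$ is small. At score $\mathbf s$, the posterior is proportional to $(1+\varepsilon g)e^{m\ell_{\mathbf s}}d\theta$, with $m=n+|\mathbf a|$. It suffices to find $g\not\equiv0$ such that

$$\int(p_i-s_i)\,g\,e^{m\ell_{\mathbf s}}\,d\theta=0 \tag{9}$$

for all $m$, all $i<C$ and all prescribed $\mathbf s$.

The vector field $X_{\mathbf s}=(\partial_2\ell_{\mathbf s})\partial_1-(\partial_1\ell_{\mathbf s})\partial_2$ is divergence-free and annihilates $\ell_{\mathbf s}$. Integration by parts gives $\int(X_{\mathbf s}\psi)e^{m\ell_{\mathbf s}}d\theta=0$ for every $\psi\in C_c^\infty$.

Linear differential operators with coefficients in the field $\mathbb R(e^{\theta_1},\dots,e^{\theta_{C-1}})$ form a Noetherian domain. In such a domain, finitely many nonzero elements have a nonzero common right multiple (the Ore condition; Goodearl and Warfield, 2004, Chapters 2 and 6). Hence there are operators $\mathcal D\ne0$ and $\mathcal D_{\mathbf s,i}$ with

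$$\mathcal D=(p_i-s_i)^{-1}X_{\mathbf s}\,\mathcal D_{\mathbf s,i}\qquad\text{for all prescribed }\mathbf s\text{ and all }i<C.$$

Choose a ball that avoids the poles of all coefficients involved, and a smooth $\psi$ supported in it with $g:=\mathcal D\psi\not\equiv0$. Then $(p_i-s_i)g=X_{\mathbf s}(\mathcal D_{\mathbf s,i}\psi)$, which gives (9). The resulting density is proportional to that of $\mathrm{Dirichlet}(\mathbf a)$ outside the ball but not everywhere. It is therefore not analytic, and so is not a Dirichlet density. ∎
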